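# Backdoor Detection from a Model of Bounded Size: A Worst-Case Fourth-Power Law and a Littlestone Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pichler et al. cast the detection of a backdoor in a trained model as a hypothesis test, but derive their bounds for detectors that see the training set. We study what is lost when the detector sees only a model of $B$ bits. The trainer is honest, may choose the training algorithm, and publishes a seed that is independent of the attack. Computation is unrestricted.

On a finite alphabet $\mathcal X$, every threat model that is detectable from $n$ training and $n$ clean samples is also detectable from a constant number of model bits, using $O(n^3\log^2|\mathcal X|)$ samples. At poisoning rate $\gamma$, and for $B$ above a constant, $\gamma^{-2}+\gamma^{-4}/B$ samples suffice up to a factor polynomial in $n$ and $\log|\mathcal X|$. This fourth-power law is optimal in the worst case, up to logarithmic factors. The lower bound covers every training algorithm, even with unlimited training data or unlimited clean data. Finally, a class of triggers can be detected with model and sample sizes independent of the alphabet if and only if its Littlestone dimension is finite.

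## 1 INTRODUCTION

A user who downloads a model rarely receives its training data. If those data were poisoned [14], the evidence has to be found in the model, with the help of some clean samples.

Pichler et al. [21] formalize this task as Model Backdoor Detection (MBD). In their hierarchy, a *Type 0* detector sees the model and a *Type 1* detector sees the training set. Detectors of Types 2 and 3 are also given the underlying distributions. They show that universal detection is infeasible on large alphabets, and conclude that a detector must know something about the adversary.

This leaves the Type 0 problem open once such knowledge is available. The impossibility result of [21] rests on an attack that is already invisible in the training set, and the achievability result needs access to that set. The model plays no part in either. Can an attack that is evident in the data be invisible in every model of a given size? If so, how many further samples make up for the loss, and when does no number suffice?

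**Contributions.** Write $B$ for the number of bits in the model, $\gamma$ for the poisoning rate, and $N,M$ for the numbers of training and clean samples. The negative results hold for all training algorithms. The positive results use a purpose-built algorithm with a public seed, and are not computationally efficient.

1. *Impossibility caused by the model.* For a family of checksum triggers, a Type 1 detector needs about $\gamma^{-2}$ samples. Every Type 0 detector needs $\min(N,M)$ of about $\gamma^{-2}+\gamma^{-4}/B$, up to logarithmic factors (Theorem 1, Corollary 1).
2. *Matching achievability.* The same tradeoff is achievable for every class $\mathcal H$ of triggers on a finite alphabet, up to factors polynomial in $\log|\mathcal H|$ and $\log|\mathcal X|$ (Theorem 2). For constant $B$ and fixed separation between clean and backdoored data, the sample size is $O(\log|\mathcal H|\log|\mathcal X|/\gamma^4)$. This is optimal up to one logarithmic factor in the range of Theorem 1.
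3. *A characterization of feasibility.* Dependence on the alphabet can be avoided exactly when $\mathcal H$ has finite Littlestone dimension (Theorem 3). For Type 1, finite VC dimension suffices.
4. *Arbitrary threat models.* On finite alphabets, the reduction of [21] from Type 0 to Type 1 can always be reversed, at a cost polynomial in the sample size and $\log|\mathcal X|$ (Theorem 4).

## 2 THEORETICAL FORMULATION AND RESULTS

Logarithms are natural, $Pf$ is the mean of $f$ under $P$, and $C$ is a sufficiently large absolute constant. Proofs are in the appendices.

### 2.1 Formulating MBD for a Model of Bounded Size

**Data.** We use the setting of [21]. Except in Section 2.2.3, the alphabet $\mathcal X$ is finite, and $L=\log|\mathcal X|>0$. A *threat model* is a set $\mathcal P$ of pairs $(P_0,P_b)$ of clean and backdoor distributions. For $\gamma\in(0,1]$, put
$$P_1=(1-\gamma)P_0+\gamma P_b .$$
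The training set is $\mathcal D^{(J)}\sim P_J^N$, where $J=1$ indicates poisoning. The detector holds an independent set $\mathcal D'\sim P_0^M$.

**Model.** A training algorithm $\mathcal A$ maps the training set and a seed $\omega$ to $\theta\in\{0,1\}^B$. The seed is independent of the data and the attack, and is given to the detector.

**Definition 1.** A *$B$-bit scheme* consists of such an algorithm and a detector $g$. Its *risk* at $(P_0,P_b)$ is
$$\frac12\sum_{J=0,1}\Pr\{g(\mathcal A(\mathcal D^{(J)},\omega),\mathcal D',\omega)\ne J\}.$$
It *succeeds* on $\mathcal P$ if its risk is at most $1/10$ at every pair in $\mathcal P$.

*Remark 1.* Any network stored in $B$ bits, however it is trained, is such a model. Conversely, the output of the schemes constructed below can be appended to any trained network without changing its predictions. On a finite alphabet, the seed can also be stored in the model at logarithmic cost (Lemma 4), which gives exactly the setting of [21, Def. 1].

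**Trigger classes.** For a class $\mathcal H$ of subsets of $\mathcal X$ and $\beta\in[0,1)$, let
$$\mathcal P_{\mathcal H,\beta}=\{(P_0,P_b):\ P_b(T)-P_0(T)\ge1-\beta\text{ for some }T\in\mathcal H\}.$$
The class expresses what the defender knows about the adversary. If it contains all subsets, this is the threat model $\mathrm{TV}(P_0,P_b)\ge1-\beta$ of [21]. By Hoeffding's inequality, a Type 1 detector that compares empirical frequencies succeeds with
$$N=M=O\!\left(\frac{\log(2|\mathcal H|)}{\gamma^2(1-\beta)^2}\right).\tag{1}$$

### 2.2 (In)feasibility of Detection from the Model

#### 2.2.1 Impossibility

**Theorem 1.** *For every $\beta\in(0,1)$ there are $c>0$ and a prime $r$ with the following property. Let $d,k\ge1$ be integers, put $\Lambda=\log(3dk/\gamma)$, and suppose $\gamma^2\Lambda\le c$. Then there are an alphabet and a trigger class with*
$$|\mathcal X|\le kr^d/\gamma^2,\qquad|\mathcal H|\le dr^k/\gamma^2,$$
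*such that every $B$-bit scheme with*
$$B\le\frac{cd}{\gamma^2\Lambda}\qquad\text{and}\qquad B\min(N,M)\le\frac{cdk}{\gamma^4\Lambda}\tag{2}$$
*has risk at least $0.4$ at some pair in $\mathcal P_{\mathcal H,\beta}$. This remains true if the detector, but not the trainer, is told the trigger.*

When $d,k\ge\Lambda$, the alphabet and the class satisfy $\log|\mathcal X|=O(d)$ and $\log|\mathcal H|=O(k)$. Only the smaller of $N$ and $M$ appears in (2). Thus neither unlimited training data nor unlimited clean data removes the obstruction.

#### Illustrative Example

Take $d=k=1$. A sample consists of a header $u\in\mathbb F_r^\ell$ and a pixel $z\in\mathbb F_r$. The triggers are the checksums $\{z=\langle w,u\rangle+t\}$, and there are about $\gamma^{-2}$ keys $w$.

The clean distribution can carry a bias of about $\gamma$ on all these checksums at once. The attacker changes one bias. The trainer cannot tell which one is unusual, so the model must record something about all of them. With $B$ bits it has to combine about $\gamma^{-2}/B$ biases per bit, and their sampling errors add up. The proof makes this intuition precise for arbitrary algorithms.

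For fixed $\beta$ and $B\le N/\log N$, Theorem 1 lets the attacker hide order $N^{3/4}(B\log N)^{-1/4}$ poisoned samples from every $B$-bit model. By (1), order $\sqrt{N\log N}$ are already detectable in the training set when $M\ge N$.

#### 2.2.2 Achievability

For a finite family $\mathcal F$ of functions $\mathcal X\to[0,1]$, write $\|P-Q\|_{\mathcal F}=\max_{f\in\mathcal F}|Pf-Qf|$.

**Theorem 2.** *Suppose $\|P_1-P_0\|_{\mathcal F}\ge\varepsilon>0$ for every pair in $\mathcal P$, and put $h=\log(2|\mathcal F|)$. If $B\ge C$ and*
$$\min(N,M)\ge C\left(\frac h{\varepsilon^2}+\frac{hL}{\varepsilon^4}\min\Big\{1,\frac hB\Big\}\right),\tag{3}$$
*then some $B$-bit scheme has risk at most $0.03$ throughout $\mathcal P$.*

For $\mathcal P_{\mathcal H,\beta}$, take the indicators of the triggers and $\varepsilon=\gamma(1-\beta)$. Fix $\beta\in(0,1)$ and compare with Theorem 1, in its range and with $d,k\ge\Lambda$.

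- For constant $B$, the bounds agree up to a factor $O(\Lambda)$, simultaneously in $\log|\mathcal H|$, $\log|\mathcal X|$ and $\gamma$.
- For larger $B$, they agree up to a further factor $\min\{B,h\}$.

**Corollary 1 (Fourth-power law).** *Fix $\beta\in(0,1)$, let $\gamma$ be sufficiently small, and let $B\ge C$. In the worst case over trigger classes with $|\mathcal X|,|\mathcal H|\le\gamma^{-3}$, the least $\min(N,M)$ at which a $B$-bit scheme succeeds on $\mathcal P_{\mathcal H,\beta}$ is*
$$\frac1{\gamma^2}+\frac1{B\gamma^4},$$
*up to factors polynomial in $\log(1/\gamma)$.*

#### 2.2.3 Connections to Online Learnability

Now let $\mathcal X$ be any set. Consider complete binary trees whose internal nodes are labelled by points of $\mathcal X$. Each branch prescribes, for every point along it, whether that point is in or out. The *Littlestone dimension* of $\mathcal H$ is the supremum of the depths of trees in which every branch is realized by some $T\in\mathcal H$. It is the parameter that governs online learning, and it is at least the VC dimension.

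**Definition 2.** Fix $\gamma$ and $\beta$. The class $\mathcal H$ is *auditable* if there are $B,N,M$ such that, for every finite $\mathcal X'\subseteq\mathcal X$, some $B$-bit scheme succeeds on the pairs in $\mathcal P_{\mathcal H,\beta}$ supported on $\mathcal X'$.

**Theorem 3.** *For every $\gamma\in(0,1]$ and $\beta\in[0,1)$, a class is auditable if and only if its Littlestone dimension is finite. In that case seven bits suffice.*

*If the dimension is infinite, then for all $B,N$ and $\alpha>0$ there is a finite $\mathcal X'$ with the following property. For every training algorithm, there are $P_0,P_b$ on $\mathcal X'$ and $T\in\mathcal H$ with $P_0(T)=0$ and $P_b(T)=1$, such that the clean and poisoned laws of $(\omega,\theta)$ are within $\alpha$ in total variation.*

Thresholds on the real line have VC dimension one and infinite Littlestone dimension. They are therefore detectable from the training set, but not from any model of fixed size, even by a detector that knows $P_0$ and $P_b$.

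### 2.3 Generalizing to Arbitrary Threat Models

The last result assumes no structure on $\mathcal P$.

**Theorem 4.** *Let $\mathcal X$ be finite. Suppose that, at some rate $\gamma_0\in(0,1]$, a Type 1 detector with $n$ training and $n$ clean samples has risk at most $1/3$ throughout $\mathcal P$. Let $B\ge C$.*

*(a) At rate $\gamma_0$, some $B$-bit scheme succeeds with $N=M=O(n^3L^2)$.*

*(b) At every rate $\gamma\in(0,1]$, some $B$-bit scheme succeeds with*
$$N=M=O\!\left(\frac{n^3L}{\gamma^2}+\frac{n^6L^3}{B\gamma^4}\right).$$

Every scheme yields a Type 1 detector. Hence, when the training algorithm may be chosen, Types 0 and 1 have polynomially related sample complexities, up to powers of the length $L$ of one sample.

Some such loss is necessary. For $k=1$, Theorem 1 and (1) show that a constant number of bits can require $\Omega(n^2L/\Lambda^4)$ samples.

## 3 RELATED WORKS

**Undetectable backdoors.** Goldwasser et al. [12] and Bogdanov, Rosen and Vafa [5] construct undetectable backdoors for a malicious trainer. Checksum triggers also appear in [12]. Here, as in [21], the attacker controls only part of the data, and the task is to detect poisoning whatever its effect on predictions.

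**Testing under communication limits.** A scheme is a one-way protocol, in the tradition of Ahlswede and Csiszár [1]. The closest earlier work is by Andoni, Malkin and Nosatzki [3], who study the tradeoff between samples and communication for closeness testing in total variation. That corresponds to the class of all subsets, and its bounds are polynomial in $|\mathcal X|$. Testing against a restricted family $\mathcal F$, without a communication limit, is studied in [7].

**Privacy and replicability.** Hashing the output of a replicable estimator [18] gives a scheme of constant size. Private multiplicative weights [16], combined with the conversion from privacy to replicability [8], therefore already yields $\tilde O(h^2L/\varepsilon^4)$ samples. Theorem 2 removes a factor $h$ and the hidden logarithms, and gives the tradeoff with $B$. Theorem 1 shows that the fourth power is necessary for all schemes, replicable or not. The positive half of Theorem 3 relies on private sanitization [6, 11]. Its negative half adapts the Ramsey approach of [2] to models of bounded size with a shared seed.

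**Techniques.** Relaxed maximum-entropy estimation is classical [10]. The change of measure in Lemma 1 follows [22], and the exponential race is that of [19]. The lower bound combines a direct-sum argument in the style of [4] with Gaussian strong data processing, as in [15]. Its product construction is modelled on the composition of privacy lower bounds in [9]. Theorem 4(b) uses the standard hybrid argument.

## 4 CONCLUSIONS

Model size limits backdoor detection even when the family of triggers is known. On finite alphabets, a cooperating trainer can overcome this limit with polynomially more data, and the worst-case dependence on the poisoning rate is $\gamma^{-2}+\gamma^{-4}/B$ up to the factors stated above. Without a bound on the alphabet, the limit can be overcome exactly for Littlestone classes.

Several questions remain open. The optimal exponent of $n$ in Theorem 4(a) lies between two and three. Theorems 1 and 2 differ by a factor involving $\log|\mathcal H|$ for large $B$, and Theorem 1 does not cover $\beta=0$. The positive results also say nothing about efficient detectors or unmodified gradient descent.

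## A Proofs

Lemmas 1–3 are proved in Appendix B, and Lemmas 4–5 in Appendix C.

### Proof of Theorem 1

Constants in this proof depend only on $\beta$, and $c$ is chosen last. Fix a prime $r\ge4/\beta$. Let $V\subset\mathbb R^{\mathbb F_r}$ be the space of vectors with sum zero, and put $v_t=e_t-\mathbf 1/r\in V$.

**Step 1: one pixel.** For $y\in\mathbb R^{\mathbb F_r}$, let $p(y)$ be the law of $\arg\max_z(y_z+G_z)$, where $G$ is standard Gaussian. With $\varphi$ and $\Phi$ the normal density and distribution function,
$$p_z(y)=\int\varphi(x)\prod_{t\ne z}\Phi(x+y_z-y_t)\,dx .$$
This is smooth, positive and unchanged by adding a constant to $y$. We have $p_z(0)=1/r$, and $\partial_t\log p_z(0)$ takes the same negative value for all $t\ne z$. So there are $\kappa,\zeta>0$ such that, for $\|y\|_\infty\le2\zeta$ and $t\ne z$,
$$p_z(y)\le2/r,\qquad(1-\beta/4)\kappa\le-\partial_t\log p_z(y)\le\kappa .$$

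Put $\delta=-\kappa^{-1}\log(1-\gamma)$. For small $c$, we have $\delta\le2\gamma/\kappa\le\zeta$. If $\|y\|_\infty\le\zeta$ and $z\ne t$, integrating in the direction $e_t$ gives
$$1-\gamma\le\frac{p_z(y+\delta v_t)}{p_z(y)}\le(1-\gamma)^{1-\beta/4}\le1-\gamma+\frac{\gamma\beta}4 .$$
Consequently there is a probability vector $p'$ with
$$p(y+\delta v_t)=(1-\gamma)p(y)+\gamma p',\qquad p'_t\ge1-\beta/4.\tag{4}$$

**Step 2: the clean distributions.** Let $a_0$ be the constant of Lemma 3 for the probability $\beta/400$. Put $\sigma^2=c_1/\Lambda$, with $c_1$ chosen below, and $c_2=\min\{1,a_0^2c_1\kappa^2/4\}$. Let $s=r^\ell$ be the largest power of $r$ not exceeding $c_2/(\gamma^2\Lambda)$. It exists for small $c$, and
$$\frac{c_2}{r\gamma^2\Lambda}\le s\le\frac1{\gamma^2},\qquad a:=\frac{\delta\sqrt s}{\sigma}\le a_0 .$$

Let $\mathcal X=[k]\times\mathbb F_r^\ell\times\mathbb F_r^d$. A sample has a header $(j,u)$ and pixels $z_1,\dots,z_d$. The triggers are
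$$T_{i,w,t}=\{(j,u,z):\ z_i=\langle w,u\rangle+t_j\},\qquad i\in[d],\ w\in\mathbb F_r^\ell,\ t\in\mathbb F_r^k .$$
The alphabet and the class have the stated sizes.

Let $\Gamma=(\Gamma_{j,u,i})$ be standard Gaussian on $V^{ksd}$. Under $P_\Gamma$, the header is uniform, and given the header the pixels are independent with laws $p(\sigma\Gamma_{j,u,i})$. Since $ksd\le e^{2\Lambda}$ and $\Lambda\ge1$, we can choose $c_1$ so that
$$\Pr\{\|\sigma\Gamma\|_\infty>\zeta\}\le2re^{2\Lambda}e^{-\zeta^2\Lambda/(2c_1)}\le0.01 .$$

**Step 3: the attack.** For $\nu=(i,w)$, embed $V^k$ isometrically in $V^{ksd}$ by sending $(\xi_j)_{j\le k}$ to the vector whose $(j,u,i')$ component is
$$z\mapsto\mathbf 1\{i'=i\}\,s^{-1/2}\,\xi_j(z-\langle w,u\rangle).$$
Call the image *block $\nu$*. Blocks with different $i$ are orthogonal. For $w\ne w'$, the value $\langle w-w',u\rangle$ is uniform as $u$ varies. So for $\xi,\xi'\in V$,
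$$\sum_{u,z}\xi(z-\langle w,u\rangle)\,\xi'(z-\langle w',u\rangle)=\frac sr\Big(\sum_z\xi(z)\Big)\Big(\sum_z\xi'(z)\Big)=0 .$$
By counting dimensions, the $ds$ blocks form an orthogonal decomposition of $V^{ksd}$.

Choose $\nu=(i,w)$ uniformly. Apply the coupling of Lemma 3, with step size $a$, independently to the $k$ components of $\Gamma$ in block $\nu$. Call the result $\Gamma'$. Given $\nu$, it is standard Gaussian and agrees with $\Gamma$ outside that block.

Component $j$ either moves by $av_{t_j}$ or stays fixed, in which case we put $t_j=0$. Let $T=T_{i,w,t}$. For a component that moves,
$$\sigma(\Gamma'-\Gamma)_{j,u,i}=\delta v_{t_j+\langle w,u\rangle}\quad\text{for all }u .$$

Call the outcome *good* if $\|\sigma\Gamma\|_\infty\le\zeta$ and at most $\beta k/4$ components stay fixed. By Step 2 and Markov's inequality, this has probability at least $0.98$. Only the law of pixel $i$ changes. Hence, for a good outcome, (4) gives a distribution $P_b$ with
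$$P_{\Gamma'}=(1-\gamma)P_\Gamma+\gamma P_b,\qquad P_b(T)\ge(1-\beta/4)^2\ge1-\beta/2 .$$
Also $P_\Gamma(T)\le2/r\le\beta/2$. Thus $(P_\Gamma,P_b)\in\mathcal P_{\mathcal H,\beta}$.

**Step 4: Gaussian observations.** Put $m=\min(N,M)$ and $n_0=\lceil6m/(ks)+3\Lambda+7\rceil$. Among $m$ samples, some header occurs more than $n_0$ times with probability at most
$$ks\Big(\frac{em}{ksn_0}\Big)^{n_0}\le e^{2\Lambda}2^{-n_0}\le0.01 .$$
Otherwise, the samples can be generated from $n_0$ independent observations $\sigma\Gamma+G$, with $G$ standard Gaussian on $V^{ksd}$. Each occurrence of a header uses the next observation and takes the argmax at each pixel. Projecting the noise onto $V$ does not affect an argmax.

The average of these observations is a sufficient statistic for $\Gamma$. After rescaling, it is a *noisy copy* $\rho\Gamma+\sqrt{1-\rho^2}\,G$, where
$$\frac1{1-\rho^2}=1+n_0\sigma^2=O\!\left(1+\frac{m\gamma^2}k\right).\tag{5}$$
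So a fixed Markov kernel turns a noisy copy into a dataset whose law, given $\Gamma$, is within $0.01$ of $P_\Gamma^m$. We replace the smaller of the two datasets by this simulation.

**Step 5: indistinguishability.** Write $\Gamma^{(0)}=\Gamma$ and $\Gamma^{(1)}=\Gamma'$. Under hypothesis $J$, the training set comes from $\Gamma^{(J)}$ and the clean set from $\Gamma$. We do not condition on goodness. Fix $\omega$ and $\nu$, and define a pair $(A,Y)$ as follows.

- If $N\le M$, let $Y=\Gamma^{(J)}$, and let $A$ be the noisy copy of it that generates the training set.
- If $N>M$, let $A=\Gamma^{(J)}$ and $Y=\rho A+\sqrt{1-\rho^2}\,G$. Here $G$ is the noise in the copy of $\Gamma$ that generates the clean set.

In both cases $(A,Y)$ is a $\rho$-correlated Gaussian pair, and $\theta-A-Y$ is a Markov chain whose law depends on neither $J$ nor $\nu$. Use subscripts $\nu$ and $-\nu$ for the projections onto the block and its complement. Put
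$$S=(\Gamma_\nu,\Gamma'_\nu,Y_{-\nu}),\qquad I_\nu=I(\theta;A_\nu\mid Y_{-\nu}).$$

The law of $S$ does not depend on $J$. Given $S$, the pair $(T,\mathcal D')$ is independent of $\theta$, and its law does not depend on $J$ either. It therefore suffices to compare the two laws of $(S,\theta)$.

Consider the reference law in which $S$ is unchanged and $\theta$ is drawn from its conditional law given only $Y_{-\nu}$. This reference is the same for both values of $J$. Under hypothesis $J$, the model depends on $S$ only through $(\Gamma^{(J)}_\nu,Y_{-\nu})$. Its relative entropy from the reference is thus
$$I(\theta;\Gamma^{(J)}_\nu\mid Y_{-\nu})\le I_\nu .$$
This is data processing in the first case and an equality in the second. By Pinsker's inequality, the two hypotheses are within $\sqrt{2I_\nu}$ in total variation.

Average over $\nu$ and $\omega$. By Jensen's inequality, Lemma 2, (5) and (2), the distance is at most
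$$\sqrt{\frac{2B}{(1-\rho^2)ds}}=O\!\left(\sqrt{\frac{B\gamma^2\Lambda}d\Big(1+\frac{m\gamma^2}k\Big)}\right)=O(\sqrt c)\le0.05 .$$
Undoing the simulation adds at most $0.02$. So the average risk is at least $0.465$, even when the detector sees $T$. Bad outcomes contribute at most $0.02$, and some good outcome has risk above $0.4$. ∎

### Proof of Theorem 2

Put $m=\min(N,M)$ and $\eta=\varepsilon/20$. The trainer and the detector each apply the map of Lemma 1 to the empirical distribution of $m$ of their samples. Call the results $Q$ and $Q'$.

By Hoeffding's inequality and (3), both empirical distributions are within $\eta$ of their sources in $\|\cdot\|_{\mathcal F}$, except with probability $2e^{h-2m\eta^2}\le0.01$. On this event,
$$\|Q-Q'\|_{\mathcal F}\le6\eta\ \text{ if }J=0,\qquad\|Q-Q'\|_{\mathcal F}\ge14\eta\ \text{ if }J=1.\tag{6}$$

**The scheme.** The parameters are an integer $q$ and a number $\tau\in(1,2^B/100]$. For every $z\in\mathcal X^q$, the seed contains a standard exponential $E_z$ and a uniform $H_z\in\{0,1\}^B$, all independent. The trainer outputs
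$$\theta=H_Z,\qquad Z=\arg\min_z E_z/Q^q(z).$$
Given the data, $Z\sim Q^q$, and $W=E_Z/Q^q(Z)$ is a standard exponential independent of $Z$. The detector forms the list
$$\mathcal L=\{z:\ E_z\le\tau\,Q'^q(z)\},$$
prunes it in Case 2 below, and answers $0$ exactly when some remaining $z$ has $H_z=\theta$.

Since $\mathbb E|\mathcal L|\le\tau$, an entry other than $Z$ matches with probability at most $\tau2^{-B}\le0.01$.

The positive part of $\log W$ has mean at most one. So does the negative part of $\log(Q^q(Z)/Q'^q(Z))$, because it is bounded by $Q'^q(Z)/Q^q(Z)$. For $J=0$, Markov's inequality and Lemma 1 therefore give
$$\Pr\{Z\notin\mathcal L\}=\Pr\Big\{\log W+\log\frac{Q^q(Z)}{Q'^q(Z)}>\log\tau\Big\}\le\frac{2+qhL/(\eta^2m)}{\log\tau}.\tag{7}$$

**Case 1: $B\le h$.** Take $\tau=e^{300}$ and $q=\lceil2/\eta^2\rceil$. By (3), the bound (7) is at most $0.01$.

For $J=1$, (6) gives $\mathrm{TV}(Q,Q')\ge14\eta$, and hence $\sum_x\sqrt{Q(x)Q'(x)}\le e^{-98\eta^2}$. Given such data,
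$$\Pr\{Z\in\mathcal L\}\le\mathbb E\min\Big\{1,\tau\frac{Q'^q(Z)}{Q^q(Z)}\Big\}\le\sqrt\tau\,e^{-98q\eta^2}\le0.01 .$$

**Case 2: $B>h$.** Take $\tau=2^B/100$ and $q=\lceil4h/\eta^2\rceil$. Then $\log\tau\ge B/2$, and (7) is again at most $0.01$ by (3).

The detector keeps only those $z\in\mathcal L$ whose empirical distribution is within $10\eta$ of $Q'$ in $\|\cdot\|_{\mathcal F}$. The empirical distribution of $Z$ is within $\eta$ of $Q$, except with probability $e^{h-2q\eta^2}\le e^{-7h}<0.01$. By (6), $Z$ then passes this check if $J=0$ and fails it if $J=1$.

In both cases, each error probability is at most $0.03$. ∎

### Proof of Corollary 1

The upper bound is Theorem 2 with $h,L=O(\log(1/\gamma))$. For the lower bound, use the class of Theorem 1 with $d=k=1$. Lemma 5 gives $\min(N,M)=\Omega(\gamma^{-2})$. If $B\le c/(\gamma^2\Lambda)$, Theorem 1 also gives $\min(N,M)\ge c/(B\gamma^4\Lambda)$. For larger $B$, the term $1/(B\gamma^4)$ is $O(\Lambda\gamma^{-2})$. ∎

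### Proof of Theorem 3

We use three published facts.

- **Thresholds** (Shelah; see [2]). If the Littlestone dimension is infinite, then for every $K$ there are $x_1,\dots,x_K\in\mathcal X$ and $T_1,\dots,T_K\in\mathcal H$ with $x_j\in T_i$ if and only if $j\ge i$.
- **Sanitization** ([11], building on [6]). For all $D$ and $\eta>0$ there is $C'$ such that the following holds for $\xi\in(0,1/3)$ and $m\ge C'\xi^{-1}\log^{C'}(1/\xi)$. Every class of Littlestone dimension at most $D$ on a finite alphabet has a $(\xi,\xi^2)$-differentially private algorithm that, given $m$ points, estimates all empirical frequencies within $\eta$ with probability at least $0.99$. Privacy means that the output laws $\mu,\mu'$ of datasets differing in one point satisfy $\mu(E)\le e^\xi\mu'(E)+\xi^2$ for all events $E$.
- **Correlated sampling** [17]. One common seed can be used to sample from every distribution on a finite set, so that the samples from $\mu$ and $\mu'$ differ with probability at most $2\,\mathrm{TV}(\mu,\mu')$.

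**Finite dimension.** Put $\eta=\gamma(1-\beta)/7$. Apply the sanitizer on $\mathcal X'$ and round its estimates to a finite grid of spacing $\eta$. Let $\mu_{\mathcal D}$ be the output law.

For the laws $\mu,\mu'$ of neighbouring datasets, at every output with $\mu\ge\mu'$,
$$0\le\sqrt\mu-\sqrt{\mu'}\le\xi\sqrt{\mu'}+\sqrt{(\mu-e^\xi\mu')_+}.$$
Squaring, summing and exchanging $\mu$ with $\mu'$ gives $\|\sqrt\mu-\sqrt{\mu'}\|_2^2\le8\xi^2$. For two independent datasets of size $m$ from the same source, the Cauchy–Schwarz and Efron–Stein inequalities now give
$$\mathbb E\,\mathrm{TV}(\mu_{\mathcal D},\mu_{\mathcal D'})^2\le\mathbb E\|\sqrt{\mu_{\mathcal D}}-\sqrt{\mu_{\mathcal D'}}\|_2^2\le8m\xi^2 .$$

Take $N=M=m=\lceil\xi^{-3/2}\rceil$ with $\xi$ sufficiently small, independently of $\mathcal X'$. The two parties draw their estimates by correlated sampling. The model is a random seven-bit hash of the trainer's estimate, and the detector compares it with the hash of its own.

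If $J=0$, the estimates agree with probability at least $0.99$. If $J=1$, VC uniform convergence shows that, with probability at least $0.96$, both estimates are within $3\eta$ of their true frequencies. They are then different, and their hashes collide with probability $2^{-7}$. The scheme succeeds.

**Infinite dimension.** Choose $\xi>0$ with $2^B(3N^2+2)\xi\le\alpha^2$, and $\ell\ge3$ with $\pi/(\log\ell-1)\le\xi$. Take $K$ threshold points and identify them with $[K]$.

For an $N$-element set $S\subset[K]$, let $v(S)$ be the law of $\theta$ given $\omega$, when the training set is $S$ in uniformly random order. This is a nonnegative vector of norm at most one in the Hilbert space of square-integrable functions from seeds to $\mathbb R^{2^B}$.

The *pattern* of a disjoint pair $(S,S')$ records how the two sets interleave. Colour each $2N$-element set by the values $\lfloor\langle v(S),v(S')\rangle/\xi\rfloor$ of its splits, listed by pattern. By Ramsey's theorem, for $K$ depending only on $N,\xi,\ell$, there is a monochromatic set $I$ of even size at least $\max\{\ell+2N,4N^2/\xi\}$. So each pattern $\tau$ has a value $c_\tau\in[0,1]$ that approximates its inner products on $I$ within $\xi$.

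Suppose $\tau$ and $\tau'$ differ by exchanging two adjacent elements, one from each set. Fix the other $2N-2$ elements so as to leave $\ell$ consecutive points of $I$ at that position. Let $x_i$ and $y_j$ be the vectors of the two sets when their free elements are the $i$-th and $j$-th of these points. The pattern is $\tau$ for $i<j$ and $\tau'$ for $i>j$, or conversely. By Hilbert's inequality, the matrix with entries $\mathbf 1\{i\ne j\}/(j-i)$ has norm at most $\pi$. Therefore
$$\pi\ell\ge\Big|\sum_{i\ne j}\frac{\langle x_i,y_j\rangle}{j-i}\Big|\ge(|c_\tau-c_{\tau'}|-2\xi)\sum_{i<j}\frac1{j-i}.$$
The last sum is at least $\ell(\log\ell-1)$, so $|c_\tau-c_{\tau'}|\le3\xi$. Any two patterns are connected by at most $N^2$ exchanges. Hence all inner products of disjoint sets in $I$ are within $(3N^2+1)\xi$ of one number $c_*\in[0,1]$.

Let $P_0$ and $P_b$ be uniform on the lower and upper halves of $I$. Some trigger separates them. Let $v_J$ be the law of $\theta$ given $\omega$ under $P_J^N$. Among $2N$ independent draws from these sources, a repetition has probability at most $4N^2/|I|\le\xi$. Conditional on no repetition, each dataset is a set in uniformly random order. Thus
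$$|\langle v_J,v_{J'}\rangle-c_*|\le(3N^2+2)\xi\qquad(J,J'\in\{0,1\}).$$
It follows that $\|v_0-v_1\|^2\le4(3N^2+2)\xi$. By Cauchy–Schwarz, the two laws of $(\omega,\theta)$ are within $2^{B/2}\|v_0-v_1\|/2\le\alpha$. Every detector then has risk at least $(1-\alpha)/2$. ∎

### Proof of Theorem 4

Let $\phi(x,y)$ be the probability that the given detector answers $1$ on training data $x\in\mathcal X^n$ and clean data $y\in\mathcal X^n$. Fix a pair in $\mathcal P$, and let $P_*=(1-\gamma_0)P_0+\gamma_0P_b$. Risk at most $1/3$ means that poisoning raises the alarm probability by at least $1/3$. So for some $y$,
$$P_*^n\phi(\cdot,y)-P_0^n\phi(\cdot,y)\ge1/3.\tag{8}$$

(a) Treat a batch of $n$ samples as one letter of $\mathcal X^n$. Apply Theorem 2, at rate one, to the pairs $(P_0^n,P_*^n)$ and the family $\{\phi(\cdot,y):y\in\mathcal X^n\}$. Here $\varepsilon=1/3$, $h\le2nL$, and the alphabet has logarithmic size $nL$. So $O(n^2L^2)$ batches suffice.

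(b) Let $\mathcal F$ consist of the functions obtained from $\phi$ by leaving one training argument free and fixing the other $2n-1$ arguments. Then $|\mathcal F|\le n|\mathcal X|^{2n-1}$, so $h\le3nL$.

In (8), replace $P_0$ by $P_*$ one coordinate at a time. Some replacement gains at least $1/(3n)$. By averaging over the other coordinates, some $f\in\mathcal F$ satisfies
$$\frac1{3n}\le P_*f-P_0f=\gamma_0(P_bf-P_0f).$$
At rate $\gamma$, this gives $\|P_1-P_0\|_{\mathcal F}\ge\gamma/(3n)$ for every pair. Apply Theorem 2. ∎

## B Auxiliary Results

**Lemma 1 (A stable summary).** *For every $\eta>0$ there is a map $P\mapsto Q_P$, into distributions of full support, with $\|Q_P-P\|_{\mathcal F}\le2\eta$ and the following property. If $\hat P,\hat P'$ are the empirical distributions of two independent datasets drawn from $P^m$, then*
$$\mathbb E\,\mathrm{KL}(Q_{\hat P}\|Q_{\hat P'})\le\frac{hL}{\eta^2m}.$$

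*Proof.* Let $\mathcal G$ be the list of the $2|\mathcal F|$ functions $\pm f$. Put $\lambda=h/\eta$ and $\mu=L/\eta$, and let $U$ be uniform on $\mathcal X$. Define $Q_P$ as the minimizer of the strictly convex function
$$Q\mapsto\frac1\lambda\log\Big(\frac1{|\mathcal G|}\sum_{f\in\mathcal G}e^{\lambda(Qf-Pf)}\Big)+\frac1\mu\mathrm{KL}(Q\|U).$$
Its value at $P$ is at most $\eta$, and its value at any $Q$ is at least $\|Q-P\|_{\mathcal F}-\eta$. This proves the accuracy claim.

The entropy term forces full support. The first-order conditions are
$$Q_P(x)\propto\exp\Big(-\mu\sum_fw_P(f)f(x)\Big),\qquad w_P(f)\propto e^{\lambda(Q_Pf-Pf)},$$
where $w_P$ is a distribution on $\mathcal G$.

Write $\mathsf S(u,v)=\sum(u-v)\log(u/v)$ for the sum of the two relative entropies. For any $P,P'$, abbreviate $Q=Q_P$, $Q'=Q_{P'}$, $w=w_P$ and $w'=w_{P'}$. The conditions above give
$$\mathsf S(Q,Q')=-\mu\sum_f(w-w')(f)\,(Q-Q')f,$$
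$$\mathsf S(w,w')=\lambda\sum_f(w-w')(f)\,\big[(Q-Q')f-(P-P')f\big].$$
The terms involving $Q-Q'$ cancel in the weighted sum:
$$\frac{\mathsf S(Q,Q')}\mu+\frac{\mathsf S(w,w')}\lambda=\sum_f(w-w')(f)\,(P'-P)f.\tag{9}$$

Put $\xi_f=(P-\hat P)f$ and $\Delta=\mathbb E\sum_fw_{\hat P}(f)\xi_f$. Since $\mathbb E\xi_f=0$, applying (9) to $(\hat P,P)$ gives $\mathbb E\,\mathrm{KL}(w_{\hat P}\|w_P)\le\lambda\Delta$. The Donsker–Varadhan inequality, Jensen's inequality and Hoeffding's lemma then give
$$2\lambda\Delta\le\mathbb E\,\mathrm{KL}(w_{\hat P}\|w_P)+\log\sum_fw_P(f)\,\mathbb Ee^{2\lambda\xi_f}\le\lambda\Delta+\frac{\lambda^2}{2m}.$$
Hence $\Delta\le\lambda/(2m)$.

Finally, apply (9) to $(\hat P,\hat P')$. The cross terms have mean zero by independence, so the right side has mean $2\Delta$. Therefore $\mathbb E\,\mathsf S(Q_{\hat P},Q_{\hat P'})\le\mu\lambda/m$. ∎

**Lemma 2 (Information about one block).** *Let $A$ be standard Gaussian on an orthogonal sum of blocks. Let $Y=\rho A+\sqrt{1-\rho^2}\,G$, with $G$ an independent standard Gaussian and $0\le\rho<1$. If $\theta\in\{0,1\}^B$ and $\theta-A-Y$ is a Markov chain, then*
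$$\sum_\nu I(\theta;A_\nu\mid Y_{-\nu})\le\frac B{1-\rho^2}.$$

*Proof.* Write $I_\nu$ for the summand. Given $Y_{-\nu}$, the vector $A_\nu$ is still standard Gaussian, and $\theta-A_\nu-Y_\nu$ is a Markov chain. By the Gaussian logarithmic Sobolev inequality [13], the channel $A_\nu\to Y_\nu$ contracts relative entropy from the standard Gaussian by the factor $\rho^2$. So $I(\theta;Y_\nu\mid Y_{-\nu})\le\rho^2I_\nu$. The chain rule gives
$$I_\nu=I(\theta;Y_\nu\mid Y_{-\nu})+I(\theta;A_\nu\mid Y),$$
and thus $(1-\rho^2)I_\nu\le I(\theta;A_\nu\mid Y)$. The blocks of $A$ are independent given $Y$, so
$$\sum_\nu I(\theta;A_\nu\mid Y)\le I(\theta;A\mid Y)\le B\log2.\qquad∎$$

**Lemma 3 (A cyclic coupling).** *Let $V$ and $v_t$ be as in the proof of Theorem 1. For every $\eta>0$ there is $a_0>0$ such that, for $0<a\le a_0$, two standard Gaussians $\xi,\xi'$ on $V$ can be coupled with*
$$\xi'-\xi\in\{0,av_0,\dots,av_{r-1}\},\qquad\Pr\{\xi'=\xi\}\le\eta .$$

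*Proof.* Let $\varphi$ be the standard Gaussian density on $V$. Put $y_t=a(v_0+\dots+v_{t-1})$, so that $y_0=y_r=0$, and let $\psi(x)=r^{-1}\min_t\varphi(x+y_t)$.

For each $t=0,\dots,r-1$, place mass $\psi(x)\,dx$ on the pair $(x+y_t,x+y_{t+1})$. Both marginals have density $\sum_t\psi(\cdot-y_t)\le\varphi$. Put the remaining mass on the diagonal. The off-diagonal mass is $\int\min_t\varphi(x+y_t)\,dx$, which tends to one as $a\to0$ by dominated convergence. ∎

## C Additional Results

**Lemma 4 (Storing the seed, after [20]).** *On a finite alphabet, the public seed of a scheme can be replaced by private training randomness. This adds $O(\log(2+(N+M)L))$ bits to the model and at most $0.01$ to the risk.*

*Proof.* Draw $O((N+M)L)$ independent seeds. By Hoeffding's inequality and a union bound, some such list approximates the alarm probability within $0.01$ on all $|\mathcal X|^{N+M}$ inputs. Fix this list. The trainer picks a uniformly random entry and appends its index to the model. ∎

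**Lemma 5 (Two-point bound).** *Suppose $\mathcal H$ contains a nonempty proper subset of $\mathcal X$, and $0<\gamma\le\beta/2$. Every scheme that succeeds on $\mathcal P_{\mathcal H,\beta}$ has $\min(N,M)\ge\beta/(3\gamma^2)$.*

*Proof.* Take such a set $T$, with $x_0\notin T$ and $x_1\in T$. Let $P_0$ put mass $\beta/2$ on $x_1$ and the rest on $x_0$, and let $P_b$ be the point mass at $x_1$. Both $(P_0,P_b)$ and $(P_1,P_b)$ belong to $\mathcal P_{\mathcal H,\beta}$.

The alarm probability is therefore at most $0.2$ when both datasets come from $P_0$, or both from $P_1$. It is at least $0.8$ when the training set comes from $P_1$ and the clean set from $P_0$. Hence $\mathrm{TV}(P_0^m,P_1^m)\ge0.6$ for $m=N$ and for $m=M$. Since $\mathrm{KL}(P_1\|P_0)\le\chi^2(P_1\|P_0)\le2\gamma^2/\beta$, Pinsker's inequality gives $m\gamma^2/\beta\ge0.36$. ∎
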